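# Local Basis Identification from Random Supports: the Distribution-Free Breakdown Coherence at Density $p<1/2$ is $1-2p$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gribonval and Schnass showed that a basis of $\mathbb R^K$ is typically a local minimum of the $\ell_1$ learning criterion if its $\ell_2$-coherence is below $1-p$ and the training coefficients are Gaussian weights on a random support of density $p$. This article determines what remains when the weights are not random. For $p<1/2$ and any fixed weights whose rows have bounded peak-to-mean ratio, every coherence below $1-2p$ is still tolerated, with $O(K\log K)$ training signals at fixed density and margin. The value $1-2p$ cannot be improved, and for $p>1/2$ even orthonormal bases can fail. For i.i.d. weights $g$ with any integrable law without an atom at zero, and $p\le1/6$, the breakdown coherence is exactly $1-p-p\,|\mathbb E\operatorname{sign}g|\,|\mathbb Eg|/\mathbb E|g|$. For centred, sign-balanced or one-signed laws this formula holds for all $p<1/2$. The proofs rest on sharp Khintchine-type inequalities for sparse variables that need not be symmetric.

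**Keywords:** basis identification, $\ell_1$-minimisation, breakdown coherence, Khintchine inequality

## I. Introduction

A sparse signal has two ingredients. One is the set of atoms it uses, the other is the weights it puts on them. Guarantees for dictionary learning usually take both to be random, with centred weights whose signs are uncorrelated. Data need not behave like this. Intensities are positive, and two atoms may always occur with the same sign. It is therefore natural to ask how much of the theory is due to the random support alone.

Gribonval and Schnass [1], [2] considered supports of density $p$ with independent Gaussian weights. They showed that about $K\log K$ signals make a basis a local minimum of the $\ell_1$-criterion, provided its coherence is below $1-p$. In [1] they expect the same results for all subgaussian weights, and they ask for the breakdown coherence, beyond which identification fails.

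For Gaussian weights Wu and Yu [3] found a sufficient and almost necessary condition, which shows that $1-p$ is sharp. The work closest to ours is that of Wang, Wu and Yu [4]. They allow dependent and non-negative weights with a joint density, characterise sharp local minima by a dual seminorm that depends on the law, and evaluate it for bases with constant inner products. The expected condition we study is an instance of theirs. To our knowledge it has not been determined what coherence this condition tolerates for general weights. The overcomplete and noisy analyses in [5], [6] assume random or uncorrelated signs. Random supports with fixed values are familiar from robust principal component analysis [7], and the opposite relaxation, random values on largely arbitrary supports, is studied in [8].

We show that for $p<1/2$ giving up all randomness in the weights costs exactly $p$ in coherence. The example that fails above $1-2p$ is simple and involves two atoms. The work lies in showing that no pattern of weights on any number of atoms is worse. For i.i.d. weights and $p\le 1/6$ we also find the breakdown coherence of each individual law. In that range the Gaussian value $1-p$ survives if and only if the weights have mean zero or are equally likely to be positive and negative.

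Our moment inequalities descend from the sharp Khintchine inequality of Szarek [9] and its Fourier proof by Haagerup [10]. Havrilla and Tkocz [11] extended that proof to symmetric variables that vanish with probability at least $1/2$, and we borrow their use of convexity in the mass at zero. Mattner [12] found sharp bounds for unweighted sums of centred i.i.d. variables. Here the summands need not be centred, and a multiple of the mean is subtracted from the first moment.

Sections II and III recall the criterion and its local optimality condition. Section IV contains the model, the theorems and their proofs. Section V shows by examples that two of our assumptions cannot be dropped.

## II. Basis Learning via $\ell_1$-Minimisation

Let $K\ge2$, and let $\Phi=(\varphi_1,\dots,\varphi_K)$ be a basis of $\mathbb R^K$ with unit norm atoms. We observe $Y=\Phi X$, where the $K\times N$ matrix $X$ has columns $x_n$ and rows $x^k$. The learning criterion is
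$$\min_{\Phi',X'}\ \sum_{k,n}|x'_{kn}|\quad\text{subject to}\quad \Phi'X'=Y,\quad \|\varphi'_k\|_2=1\ \text{ for all }k. \tag{1}$$
We say that $\Phi$ is *identified* if $(\Phi,X)$ is a strict local minimum of (1), and that $\Phi$ *fails* if $(\Phi,X)$ is not a local minimum. All our statements concern these local notions.

Let $m_k$ be the $k$-th column of $\Phi^*\Phi-I$, with entries $m_{\ell k}$. As in [1], the *coherence* is
$$\mu(\Phi)=\max_k\|m_k\|_2 .$$
We write $a\circ b$ for the entrywise product of vectors, and $t_\pm=\max(\pm t,0)$.

## III. The Local Identifiability Condition

For a row index $k$ and $z\in\mathbb R^K$ with $z_k=0$, define
$$H_k(z)=\sum_{n:\,x_{kn}=0}|\langle z,x_n\rangle|-\sum_{n:\,x_{kn}\neq0}\operatorname{sign}(x_{kn})\langle z,x_n\rangle ,$$
$$Q_k(z)=H_k(z)+\sum_\ell\|x^\ell\|_1\,m_{\ell k}\,z_\ell .$$
The restriction $z_k=0$ is understood whenever these functions appear.

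**Theorem 3.1** ([2, Theorems 3.1 and 3.2])**:** If $Q_k(z)>0$ for all $k$ and all $z\ne0$, then $\Phi$ is identified. If $Q_k(z)<0$ for some $k$ and $z$, then $\Phi$ fails.

This is the journal form of the condition in [1], in which each $m_{\ell k}$ carries the norm of row $\ell$. Multiplying the rows of $X$ by positive numbers $c_\ell$ replaces $Q_k(z)$ by $Q_k(c\circ z)$. We may therefore normalise the rows freely.

## IV. Probabilistic Analysis

### A. The Model

Let $x_{kn}=\varepsilon_{kn}g_{kn}$, where the indicators $\varepsilon_{kn}\in\{0,1\}$ are independent and equal to one with probability $p\in(0,1)$. We consider two kinds of weights.

*Fixed weights.* Here $G=(g_{kn})$ is any matrix without a zero row. Its columns are $g_n$, its rows are $g^k$, and its peak-to-mean ratio is
$$R=\max_k\frac{N\|g^k\|_\infty}{\|g^k\|_1}.$$
Every matrix of signs has $R=1$. By conditioning, results for fixed weights apply to any random $G$ that is independent of the indicators, whatever the dependence among its entries.

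*I.i.d. weights.* Here the $g_{kn}$ are independent copies of an integrable variable $g$ with $\mathbb P(g=0)=0$, independent of the indicators. We put
$$\theta=|\mathbb E\operatorname{sign}g|,\qquad \beta=\frac{|\mathbb Eg|}{\mathbb E|g|}.$$
Thus $\theta\beta=0$ means that $g$ is centred or sign-balanced, and $\theta\beta=1$ means that $g$ has a constant sign.

### B. Geometric Picture

Delete row $k$ of $X$. The first sum in $H_k$ is the support function of a projected cube, generated by the columns with $x_{kn}=0$. The second sum is the inner product of $z$ with the signed sum of the other columns. The method of [1] inscribes a ball around the origin in the projected cube and shows that the signed sum is short.

For general weights the signed sum is not short. If all weights are one, its length is about $p^2N\sqrt{K-1}$, while an inscribed ball has radius at most about $p(1-p)N$. For large $K$ the signed sum lies far outside the ball. However, the same bias stretches the projected cube in the same direction. We must therefore find the largest inscribed ball *centred at the signed sum*. Its radius is $\min_{\|z\|_2=1}H_k(z)$.

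### C. Main Theorems

For $\delta\in(0,1]$ write
$$\eta=2K\exp\Big(-\frac{\delta^2pN}{170R^2K}\Big).$$
This is small once $N$ is a large multiple of $R^2K\log K/(p\delta^2)$.

**Theorem 4.1:** Consider fixed weights and $\delta\in(0,1]$.

a) Let $p<1/2$. With probability at least $1-\eta$, every basis with $\mu(\Phi)\le1-2p-\delta$ is identified.

b) Let $p\in(0,1)$. Suppose that for some $k\ne\ell$ and $\sigma\in\{\pm1\}$ we have $\sigma g_{kn}g_{\ell n}>0$ for all $n$. With probability at least $1-\exp(-\delta^2pN/(19R^2))$, every basis with $\sigma\langle\varphi_k,\varphi_\ell\rangle\le2p-1-\delta$ fails.

For $0\le\mu<1$, a basis whose only non-orthogonal pair has $\langle\varphi_k,\varphi_\ell\rangle=-\sigma\mu$ has coherence $\mu$. So part b) shows that $1-2p$ is optimal in every dimension, and for all positive weights with bounded $R$. For $p>1/2$ it applies to orthonormal bases, and then no bound on the coherence suffices.

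The second theorem locates individual laws between $1-2p$ and $1-p$.

**Theorem 4.2:** Consider i.i.d. weights. Assume either that $p\le1/6$, or that $p<1/2$ and $\theta\beta\in\{0,1\}$. Put
$$\mu_*=1-p-p\theta\beta .$$
Then the following hold for every fixed $K\ge2$.

a) A basis with $\mu(\Phi)<\mu_*$ is almost surely identified for all large $N$.

b) For every $\mu\in(\mu_*,1)$ there is a basis of coherence $\mu$ that almost surely fails for all large $N$.

c) If $|g|\le R\,\mathbb E|g|$ and $\delta\in(0,1]$, then with probability at least $1-\eta$ every basis with $\mu(\Phi)\le\mu_*-\delta$ is identified.

Particular bases can be identified beyond these thresholds. Let $\nu(z)=\mathbb E\|\varepsilon\circ z\|_2/p$, where $\varepsilon$ is a column of indicators, and let $\nu^*$ be the dual norm. The condition of Wu and Yu [3] for Gaussian weights is $\max_k\nu^*(m_k)<1-p$. It also survives for fixed weights, with a constant that we do not claim to be optimal.

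**Theorem 4.3:** Consider fixed weights, $p<1/2$ and $\delta\in(0,1]$. With probability at least $1-\eta$, every basis with $\max_k\nu^*(m_k)\le\frac12-p-\delta$ is identified.

### D. Skeleton of the Proof: Mean and Fluctuation

We split $H_k$ into its mean and its fluctuation. The thresholds come from the mean, through the following inequality. It is proved in Subsection F, and it is an equality when there is a single summand.

**Theorem 4.4:** Let $\xi_1,\dots,\xi_M$ be independent and integrable with $\mathbb P(\xi_i\ne0)\le p<1/2$, and let $S=\sum_i\xi_i$. For $0\le\rho\le p$ put
$$L(Z)=(1-p)\,\mathbb E|Z|-\rho\,|\mathbb EZ| .$$
Then
$$L(S)\ge\Big(\sum_iL(\xi_i)^2\Big)^{1/2} \tag{2}$$
in each of the following cases:

a) $\rho=p$ and $\xi_i=a_i\varepsilon_i$, with real $a_i$ and independent indicators $\varepsilon_i$ of mean $p$;

b) $p\le1/6$;

c) $\mathbb E\xi_i=0$ for all $i$.

In case a) the inequality reads
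$$(1-p)\,\mathbb E|S|-p\,|\mathbb ES|\ge(1-2p)\,p\,\|a\|_2 . \tag{3}$$

The fluctuation is controlled by standard tools in Subsection E.

**Lemma 4.5:** Let the weights be independent of each other and of the indicators, constants being allowed. Suppose that $|g_{kn}|\le R$ and $\sum_n\mathbb E|g_{kn}|=N$ for all $k$. For $\delta\in(0,1]$, with probability at least $1-\eta$ we have for all $k$ and $z$
$$H_k(z)\ge\mathbb EH_k(z)-\tfrac\delta2pN\|z\|_2,\qquad \|x^k\|_1\le(1+\tfrac\delta2)pN. \tag{4}$$

To combine the two, let $\|\cdot\|$ be a norm that depends only on the absolute values of the entries and dominates $\|\cdot\|_2$. Suppose that, for some $\mu_0\le1$,
$$\mathbb EH_k(z)\ge\mu_0\,pN\|z\|\quad\text{for all }k,z. \tag{5}$$
If (4) holds and every $m_k$ has dual norm at most $\mu_0-\delta$, then for $z\neq0$
$$Q_k(z)\ge pN\|z\|\Big[\mu_0-\tfrac\delta2-(1+\tfrac\delta2)(\mu_0-\delta)\Big]=pN\|z\|\,\tfrac\delta2(1-\mu_0+\delta)>0 .$$
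So the basis is identified, and for the finite sample guarantees it remains to verify (5).

*Proof of Theorem 4.1 a):* Normalise the rows so that $\|g^k\|_1=N$, and hence $|g_{kn}|\le R$. Since $z_k=0$, the variable $S_n=\langle z,x_n\rangle$ is independent of $x_{kn}$. The mean contribution of column $n$ to $H_k(z)$ is
$$(1-p)\mathbb E|S_n|-p\operatorname{sign}(g_{kn})\,\mathbb ES_n$$
if $g_{kn}\ne0$, and it is $\mathbb E|S_n|$ otherwise. In both cases it is at least $(1-p)\mathbb E|S_n|-p|\mathbb ES_n|$. By (3) and the triangle inequality,
$$\mathbb EH_k(z)\ge(1-2p)p\sum_n\big\|z\circ|g_n|\big\|_2\ge(1-2p)pN\|z\|_2 . \tag{6}$$
This is (5) with $\mu_0=1-2p$. ∎

*Proof of Theorem 4.3:* Jensen's inequality gives $\nu\ge\|\cdot\|_2$. Let $S=\sum a_i\varepsilon_i$. Write $\varepsilon_i=\varepsilon_i'(1+r_i)/2$, with independent indicators $\varepsilon'_i$ of mean $2p$ and independent fair signs $r_i$. Given $\varepsilon'$, the sum $S$ is a constant plus the symmetric variable $\frac12\sum a_i\varepsilon_i'r_i$. Removing the constant cannot increase the first absolute moment.

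Szarek's inequality $\mathbb E|\sum b_ir_i|\ge\|b\|_2/\sqrt2$ [9] now gives
$$\mathbb E|S|\ge\frac{\mathbb E\|\varepsilon'\circ a\|_2}{2\sqrt2}\ge\frac{\mathbb E\|\varepsilon\circ a\|_2}{2}=\frac p2\,\nu(a).$$
The second step is Jensen's inequality with $\mathbb E[\|\varepsilon\circ a\|_2^2\mid\varepsilon']=\frac12\|\varepsilon'\circ a\|_2^2$. The left side of (3) is at least $(1-2p)\mathbb E|S|$. Summing over the columns as in (6) yields (5) for the norm $\nu$, with $\mu_0=\frac12-p$. ∎

*Proof of Theorem 4.2:* Normalise $\mathbb E|g|=1$ and put $S=\langle z,x_1\rangle$. Then
$$\mathbb EH_k(z)/N=(1-p)\mathbb E|S|-p\,\mathbb E[\operatorname{sign}g]\,\mathbb ES. \tag{7}$$
We claim that this is at least $p\mu_*\|z\|_2$.

- If $p\le1/6$, use Theorem 4.4 b) with $\rho=p\theta$, noting that $L(z_\ell x_{\ell1})=p\mu_*|z_\ell|$.
- If $\theta\beta=1$, apply (3) conditionally on the weights and use $\mathbb E\|z\circ g_1\|_2\ge\|z\|_2$.
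- If $\beta=0$, use Theorem 4.4 c).
- If $\theta=0$, the last term of (7) vanishes and $r_\ell=\operatorname{sign}g_{\ell1}$ is a fair sign. Conditioning on signs and indicators replaces $x_{\ell1}$ by $\varepsilon_{\ell1}(r_\ell+\mathbb Eg)$ and does not increase $\mathbb E|S|$. Given the indicators, the terms with $\mathbb Eg$ add a constant to a symmetric variable. So $\mathbb E|S|\ge\mathbb E|\sum z_\ell\varepsilon_{\ell1}r_\ell|$, and Theorem 4.4 c) applies.

This proves (5) with $\mu_0=\mu_*$, and hence part c).

By the strong law of large numbers, almost surely $\|x^\ell\|_1/N\to p$, and $H_k(z)/N$ converges to (7) on a countable dense subset of the sphere. The Lipschitz constant of $H_k/N$ is at most $N^{-1}\sum_n\|x_n\|_2$, which stays bounded. So the convergence is uniform on the sphere. The limit of $Q_k/N$ is at least $p(\mu_*-\mu(\Phi))$ there, which proves part a).

For part b), choose $\sigma\in\{\pm1\}$ with $\sigma\,\mathbb E[\operatorname{sign}g]\,\mathbb Eg=\theta\beta$. Take a basis whose only non-orthogonal pair has $\langle\varphi_1,\varphi_2\rangle=-\sigma\mu$. Then $Q_1(\sigma e_2)/N\to p(\mu_*-\mu)<0$ almost surely. ∎

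### E. Estimating the Fluctuation

Let $Z$ be a function of finitely many independent entries, each nonzero with probability at most $p$. Suppose that setting entry $j$ to zero changes $Z$ by at most $c_j\le c$. Then
$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2p\sum_jc_j^2+4ct/3}\Big). \tag{8}$$
To see this, reveal the entries one at a time. Given the past, the $j$-th martingale increment is the centred version of a variable that is bounded by $c_j$ and vanishes when entry $j$ does. It is therefore bounded by $2c$ and has conditional variance at most $pc_j^2$. Freedman's inequality [13] bounds the tail by $\exp(-t^2/(2V+2bt/3))$ when the increments are at most $b$ and the conditional variances sum to at most $V$. This gives (8).

*Proof of Lemma 4.5:* We have $R\ge1$. We may assume $\delta^2pN\ge170R^2K$, since otherwise $\eta>1$. Fix $k$ and put
$$Z=\sup_{\|z\|_2\le1}\big(\mathbb EH_k(z)-H_k(z)\big).$$
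Given $X$, the contribution of column $n$ is a $1$-Lipschitz function of $\langle z,x_n\rangle$ that vanishes at zero. Symmetrisation and the contraction principle [14], with independent fair signs $r_n$, give
$$\mathbb EZ\le2\,\mathbb E\Big\|\sum_nr_nx_n\Big\|_2\le2R\sqrt{pKN}\le\delta pN/4 .$$
Setting an entry to zero changes $Z$ by at most $R$ outside row $k$, and by at most $2R\sqrt K$ inside it. Thus $\sum c_j^2\le5R^2KN$, and (8) with $t=\delta pN/4$ yields
$$\mathbb P(Z\ge\delta pN/2)\le\exp\big(-\delta^2pN/(170R^2K)\big).$$
For $\|x^k\|_1$, whose mean is $pN$, we use (8) with $c_j=R$ and $t=\delta pN/2$. The resulting bound is at most $\exp(-\delta^2pN/(11R^2))$. A union bound over $k$ finishes the proof. ∎

*Proof of Theorem 4.1 b):* Normalise the rows as before. Put $b=2p-1-\delta$. We may assume $b\ge-1$, since otherwise there is no basis to consider. Every basis in question satisfies
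$$Q_k(\sigma e_\ell)=\sum_n|x_{\ell n}|(1-2\varepsilon_{kn}+\sigma m_{\ell k})\le\sum_n|x_{\ell n}|(1-2\varepsilon_{kn}+b)=:Z .$$
Here $\mathbb EZ=-\delta pN$, and $Z$ depends on $2N$ entries with $c_j=2R$. By (8), $\mathbb P(Z\ge0)\le\exp(-\delta^2pN/(19R^2))$. Theorem 3.1 completes the proof. ∎

### F. Estimating the Mean

It remains to prove Theorem 4.4. The estimate $|\mathbb ES|\le\mathbb E|S|$ is too crude for (3), because $\mathbb E|\varepsilon_1-\varepsilon_2|<p\sqrt2$ once $p>1-1/\sqrt2$. We keep the two terms together by working with test functions.

For $\lambda\ge1$ and integrable $Z$ define
$$D_\lambda(Z)=\sup\{\mathbb E[UZ]:\ \mathbb EU=0,\ -\lambda\le U\le1\}.$$
This is the conditional value-at-risk deviation of [15]. It is non-negative and non-decreasing in $\lambda$, and by conditioning $U$ may be taken to be a function of $Z$. From now on set
$$\omega=1-p-\rho,\qquad\lambda=(1-p+\rho)/\omega .$$
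For every admissible $U$ we have $(1-p)|S|-\rho S=\omega(S_++\lambda S_-)\ge\omega US$. Hence
$$L(S)\ge\omega\min\{D_\lambda(S),D_\lambda(-S)\}. \tag{9}$$
Our hypotheses are unchanged when all summands change sign. In cases a) and b) it is therefore enough to bound $D_\lambda(S)$ from below.

The first lemma builds test functions for a sum from test functions for its parts.

**Lemma 4.6:** Let $\lambda\ge1$ be arbitrary, and let all variables be integrable.

a) Let $\xi$ and $S'$ be independent, and let $u$ be a function of $\xi$ with $\mathbb Eu=0$ and $-\lambda\le u\le1$. Then
$$D_\lambda(\xi+S')\ge\mathbb E[u\xi]+\big(1-(1+1/\lambda)\mathbb Eu_+\big)D_\lambda(S').$$

b) For independent $Z_1,\dots,Z_j$,
$$D_\lambda\Big(\sum_iZ_i\Big)\ge\min\Big\{1,\frac{\lambda}{2^j-1}\Big\}\sum_iD_1(Z_i).$$

*Proof:* a) Let $U'$ be an admissible function of $S'$, and put $U=u+(1-u_+-u_-/\lambda)U'$. This is a convex combination of $1$, $-\lambda$ and $U'$, so it lies in $[-\lambda,1]$. By independence $\mathbb EU=0$ and
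$$\mathbb E[U(\xi+S')]=\mathbb E[u\xi]+\mathbb E[1-u_+-u_-/\lambda]\;\mathbb E[U'S'].$$
Now use $\mathbb Eu_-=\mathbb Eu_+$ and take the supremum over $U'$.

b) Let $U_i$ be a centred function of $Z_i$ with $|U_i|\le1$, and let $t$ be the minimum in the statement. The Riesz product $\prod_i(1-U_i)$ has mean one and lies in $[0,2^j]$. Thus $U=t\,(1-\prod_i(1-U_i))$ is admissible, and $\mathbb E[UZ_i]=t\,\mathbb E[U_iZ_i]$ for each $i$. ∎

Part a) will remove a dominant summand. When there is none we use Haagerup's method. He proved [10] that
$$F(s)=\frac2\pi\int_0^\infty\Big(1-\big|\cos(t/\sqrt s)\big|^s\Big)\frac{dt}{t^2}=\frac2{\sqrt{\pi s}}\,\frac{\Gamma(\frac{s+1}2)}{\Gamma(\frac s2)}$$
is increasing in $s>0$. We need the values $F(2)=1/\sqrt2$ and $F(4)=3/4$.

**Lemma 4.7:** Let $\xi_i$ be independent and integrable, with characteristic functions $\psi_i$ and sum $S$. Put
$$J_i(s)=\frac2\pi\int_0^\infty\big(1-|\psi_i(t)|^s\big)\frac{dt}{t^2}.$$
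For every unit vector $v$ with positive entries,
$$\mathbb E|S|\ge D_1(S)\ge\sum_iv_i^2J_i(v_i^{-2}). \tag{10}$$
If moreover $\mathbb P(\xi_i\ne0)\le p$ and $v_i^{-2}\ge s_0\ge2$ for all $i$, then
$$D_1(S)\ge2(1-p)F(s_0)\sum_iv_i\,\mathbb E|\xi_i| . \tag{11}$$

*Proof:* The first inequality in (10) is immediate. Let $c$ be a median of $S$. Take $U=\operatorname{sign}(S-c)$, with its value on $\{S=c\}$ chosen in $[-1,1]$ so that $\mathbb EU=0$. Then
$$D_1(S)\ge\mathbb E|S-c|=\frac2\pi\int_0^\infty\big(1-\mathbb E\cos t(S-c)\big)\frac{dt}{t^2}.$$
By the arithmetic-geometric mean inequality,
$$\mathbb E\cos t(S-c)\le\prod_i|\psi_i(t)|\le\sum_iv_i^2|\psi_i(t)|^{1/v_i^2},$$
which gives (10).

For (11), represent $\xi_i$ in law as $\varepsilon h$, where $\varepsilon$ is an indicator of mean $p$, and $h$ is independent of it and may vanish. Put $q=4p(1-p)\le1$. Given $h$, the characteristic function of $\varepsilon h$ has squared modulus $1-q+q\cos^2(th/2)$. For $s\ge2$, two applications of Jensen's inequality give
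$$|\psi_i(t)|^s\le\mathbb E\big(1-q+q\cos^2(th/2)\big)^{s/2}\le1-q+q\,\mathbb E|\cos(th/2)|^s .$$
Integrating and changing variables,
$$J_i(s)\ge\tfrac q2\,\mathbb E|h|\,\sqrt s\,F(s)=2(1-p)\,\mathbb E|\xi_i|\,\sqrt s\,F(s).$$
Insert this in (10) and use the monotonicity of $F$. ∎

Each proof below is an induction on the number of nonzero summands, starting from the empty sum. We write $S=\xi_1+S'$. Since $\sqrt{A^2+B^2}$ is convex in $B$, we have
$$\sqrt{A^2+B^2}\le\begin{cases}A+(\sqrt2-1)B,&0\le B\le A,\\ A+B/\sqrt3,&0\le B\le\sqrt3A.\end{cases} \tag{12}$$

*Proof of Theorem 4.4 a):* Here $\omega=1-2p$ and $\lambda=1/(1-2p)$. By (9) we must show
$$D_\lambda(S)\ge p\|a\|_2 . \tag{13}$$
Let $|a_1|$ be the largest of the $|a_i|$. Put $A=p|a_1|$ and $B=p(\sum_{i\ge2}a_i^2)^{1/2}$. The function $u=\operatorname{sign}(a_1)(\varepsilon_1-p)/(1-p)$ is centred and satisfies $|u|\le1$, $\mathbb Eu_+=p$ and $\mathbb E[u\xi_1]=A$. Lemma 4.6 a), used with the parameters $1$ and $\lambda$, gives
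$$D_1(S)\ge A+(1-2p)D_1(S'),\qquad D_\lambda(S)\ge A+\tfrac12D_\lambda(S'). \tag{14}$$
For the second bound we used $1-p-p/\lambda=1-2p(1-p)\ge\frac12$.

*Step 1: a bound for $D_1$.* We show that
$$D_1(S)\ge\kappa\,p\|a\|_2,\qquad\kappa=\min\Big\{1,\frac1{\sqrt2-1+2p}\Big\}. \tag{15}$$
If $B\le A$, induction and (14) give $D_1(S)\ge A+(1-2p)\kappa B$. By the choice of $\kappa$, this is at least $\kappa\sqrt{A^2+B^2}$ at $B=0$ and at $B=A$. By convexity the same holds in between.

If $B>A$, every $a_i^2$ is at most $\|a\|_2^2/2$. Then (11), with $v_i=|a_i|/\|a\|_2$ and $s_0=2$, gives $D_1(S)\ge\sqrt2(1-p)\,p\|a\|_2$. It remains to see that $\sqrt2(1-p)\ge\kappa$. This is clear for $p\le1-1/\sqrt2$. On $[1-1/\sqrt2,\,1/2]$ it holds because the concave function $\sqrt2(1-p)(\sqrt2-1+2p)$ equals one at both ends.

For $p\le1-1/\sqrt2$ we have $\kappa=1$, and (13) follows from $D_\lambda\ge D_1$. So assume $p>1-1/\sqrt2$. Then $\lambda>1+\sqrt2$ and $1/\kappa=\sqrt2-1/\lambda$.

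*Step 2: a dominant summand.* If $B\le A$, then (13) follows from the induction hypothesis, the second bound in (14), and (12).

*Step 3: no dominant summand.* If $B>A$, all the shares $a_i^2/\|a\|_2^2$ are at most $1/2$. Start with one group for each index, and merge the two lightest groups as long as there are at least four. Each merged group has share at most $1/2$. Allowing an empty group, we end with three groups whose shares satisfy $\frac12\ge w_1\ge w_2\ge w_3$ and $w_1\ge\frac13$. Therefore
$$\sqrt{w_1}+\sqrt{w_2}+\sqrt{w_3}\ge\sqrt2\,(w_1+w_2+w_3)=\sqrt2,$$
$$\sqrt{w_1}+\sqrt{w_2+w_3}\ge\sqrt{1/3}+\sqrt{2/3}>1.39 .$$
Apply Lemma 4.6 b) to the sums over two or three groups, and (15) to each group. This gives $D_\lambda(S)\ge C\kappa\,p\|a\|_2$, with $C$ as follows.

| range of $\lambda$ | groups | $C$ | $1/\kappa=\sqrt2-1/\lambda$ |
|---|---|---|---|
| $1+\sqrt2<\lambda\le3$ | 2 | $1.39\lambda/3>1.11$ | $<1.09$ |
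| $3<\lambda\le7$ | 2 | $1.39$ | $<1.28$ |
| $\lambda>7$ | 3 | $\sqrt2$ | $<\sqrt2$ |

In each case $C\kappa\ge1$, which proves (13). ∎

*Proof of Theorem 4.4 b):* Since $\rho\le p\le1/6$, we have $\omega\ge2/3$ and $\lambda\le3/2$. Put $a_i=L(\xi_i)$, which is positive for nonzero summands. Let $A=a_1$ be the largest of these numbers and $B=(\sum_{i\ge2}a_i^2)^{1/2}$. By (9) it suffices to show $\omega D_\lambda(S)\ge\|a\|_2$.

If $B>\sqrt3A$, then $v_i=a_i/\|a\|_2\le1/2$ for all $i$. By (11) with $s_0=4$, and since $(1-p)\mathbb E|\xi_i|\ge a_i$,
$$\omega D_\lambda(S)\ge\omega D_1(S)\ge\tfrac23\cdot\tfrac32\sum_iv_ia_i=\|a\|_2 .$$

If $B\le\sqrt3A$, let $u=1$ on $\{\xi_1>0\}$ and $u=-\lambda$ on $\{\xi_1<0\}$. On $\{\xi_1=0\}$ let $u$ be the constant that makes $\mathbb Eu=0$. Its modulus is at most $\lambda p/(1-p)<1$, so $u$ is admissible. We have
$$\omega\,\mathbb E[u\xi_1]=(1-p)\mathbb E|\xi_1|-\rho\,\mathbb E\xi_1\ge A,$$
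$$\mathbb Eu_+=\max\{\mathbb P(\xi_1>0),\,\lambda\mathbb P(\xi_1<0)\}\le\lambda p .$$
Lemma 4.6 a) and induction give
$$\omega D_\lambda(S)\ge A+\big(1-(1+\lambda)p\big)B\ge A+\tfrac7{12}B .$$
Since $7/12>1/\sqrt3$, (12) finishes the proof. ∎

*Proof of Theorem 4.4 c):* Put $a_i=\mathbb E|\xi_i|$, and define $A$ and $B$ from these numbers as in case b). We must show $\mathbb E|S|\ge\|a\|_2$. For multiples of i.i.d. symmetric variables this is [11, Theorem 4].

If $B\le A$, we use $\mathbb ES'=0$ and induction to get
$$\mathbb E|S|\ge\mathbb E[S\operatorname{sign}\xi_1]+\mathbb P(\xi_1=0)\,\mathbb E|S'|\ge A+B/2,$$
where $\operatorname{sign}0=0$. Now (12) applies.

Let $B>A$. Using independent extra randomness, enlarge each event $\{\xi_i>0\}$ by part of $\{\xi_i=0\}$, so that the rest of $\{\xi_i=0\}$ has probability $1/2$. Replace $\xi_i$ by its conditional expectation on the partition formed by these two events and $\{\xi_i<0\}$. This preserves $a_i$ and does not increase $\mathbb E|S|$. By (10) with $v=a/\|a\|_2$, it is enough to prove $J_i(s)\ge a_i\sqrt s$ for $s\ge2$.

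Drop the index and scale to $\mathbb E|\xi|=1$. Then $\xi$ takes the values $1/(2q_+)$, $0$, $-1/(2q_-)$ with probabilities $q_+$, $\frac12$, $q_-$, where $q_++q_-=\frac12$. Let $V=\xi-\xi'$, with $\xi'$ an independent copy. Two events matter:

- $\{\xi\xi'<0\}$ has probability $2q_+q_-\le\frac18$ and contributes $\frac12$ to $\mathbb E|V|$;
- $\{V\ne0\}$ has probability $\frac12+2q_+q_-\le\frac58$ and contributes $\frac32$.

Let $W$ be a sum of four independent fair signs. For $t\ge0$ it follows that
$$\mathbb E(|V|-t)_+\ge\max\big\{\tfrac32-\tfrac58t,\ \tfrac12-\tfrac18t,\ 0\big\}=\mathbb E(|W|-t)_+ .$$
Every symmetric $Z$ satisfies $\mathbb E|c+Z|=|c|+\mathbb E(|Z|-|c|)_+$. Hence $\mathbb E|c+V|\ge\mathbb E|c+W|$ for all real $c$. Replacing independent copies one at a time, we obtain for integers $j\ge1$
$$J(2j)=\mathbb E|V_1+\dots+V_j|\ge\mathbb E|W_1+\dots+W_j|=\sqrt{4j}\,F(4j)\ge\tfrac32\sqrt j .$$
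Finally $J$ is concave. For $y\in[j,j+1]$, linear interpolation gives
$$J(2y)\ge\frac32\cdot\frac{y+\sqrt{j(j+1)}}{\sqrt j+\sqrt{j+1}}\ge\frac32\cdot\frac{2\,(j(j+1))^{1/4}}{\sqrt j+\sqrt{j+1}}\,\sqrt y .$$
The last fraction is smallest at $j=1$, where it exceeds $0.98$. Thus $J(2y)\ge1.47\sqrt y\ge\sqrt{2y}$, as required. ∎

## V. Discussion

At densities below $1/2$, a random support alone makes every basis of coherence below $1-2p$ a strict local minimum, given enough signals and weights of bounded peak-to-mean ratio. Centred i.i.d. weights raise this threshold to $1-p$. For $p<1/2$ the threshold expected in [1] is therefore correct if "subgaussian" is taken to include mean zero, and it is wrong otherwise. Concentration plays no part in its value. We close with two examples that limit further extensions.

*The weights must not depend on the support.* Suppose that weights $\pm1$ are chosen after the indicators are known. In columns with $\varepsilon_{1n}=1$ take all weights positive. In the other columns let the signs alternate along the support. For $z=(0,1,\dots,1)$ and any orthonormal basis,
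$$\frac{Q_1(z)}N\le1-\frac1N\sum_n\varepsilon_{1n}\sum_{\ell\ge2}\varepsilon_{\ell n}\longrightarrow1-p^2(K-1)$$
almost surely. So once $K>1+1/p^2$, orthonormal bases fail for all large $N$, however small the density.

*The formula of Theorem 4.2 needs a restriction on $p$.* Take $p=0.3$, and let $g=1$ with probability $0.99$ and $g=-98$ otherwise. Then $\theta=0.98$ and $\beta=1/197$, so $\mu_*>0.698$. Also $\mathbb Ex_{kn}=0.003$ and $\mathbb E|x_{kn}|=0.591$.

Let $z=(0,-1,b,\dots,b)$ with $b=1/(0.003(K-2))$. As $K\to\infty$ we have $\|z\|_2\to1$, and $\langle z,x_1\rangle$ converges in $L^1$ to $1-x_{21}\ge0$. By (7),
$$\frac{\mathbb EH_1(z)}{N\,\mathbb E|x_{11}|\,\|z\|_2}\longrightarrow\frac{(0.7-0.294)\cdot0.997}{0.591}<0.685 .$$
Fix a large $K$. Take the basis with $m_1=-0.69\,z/\|z\|_2$ whose remaining atoms are mutually orthogonal. It exists because the smallest eigenvalue of this Gram matrix is $0.31$. Its coherence is $0.69<\mu_*$, yet almost surely $Q_1(z)<0$ for all large $N$. Here many atoms with a small bias combine into a constant shift, which does more harm than any single pair.

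The largest density up to which the formula holds for all laws and all dimensions thus lies between $1/6$ and $0.3$. We have not determined it, and we make no claim that the number of training signals in our theorems is optimal. It would also be interesting to know whether random supports alone suffice for overcomplete dictionaries.
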